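# The cost of choosing the shape of the vicinity in local algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A local algorithm estimates a function at a test point from the examples in a vicinity of that point. The width of the vicinity can be selected from the data at little cost. We ask whether the same is true of its shape. The benchmark is an oracle which knows the function and selects the best ellipsoid around each test point.

In the plane the answer is yes. For uniformly distributed inputs, a single algorithm with $l$ examples comes within a factor $O(\log^3 l)$ of the oracle's mean guaranteed risk, for every bounded regression function.

In every dimension $d\ge3$ the answer is no, even for pattern recognition without noise. Matching an oracle with $l$ examples takes about $l^{\kappa_d}$ examples, where $2-\frac4{d+2}\le\kappa_d\le2-\frac1{d+2}$. At one given test point, the exponent is exactly 2 for every $d\ge2$.

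## 1 Introduction.

A local algorithm makes two decisions for each test point: which examples are relevant, and which function to fit to them. The local structural risk minimization principle (Vapnik & Bottou, 93) makes both by minimizing a guaranteed risk. Its bounds allow any family of vicinities of finite VC-dimension, although its authors recommend radial ones.

There is a good reason to want other vicinities. Near the edge of an object in an image, a long thin vicinity which follows the edge contains many more relevant examples than any disc. Adaptive nearest neighbor metrics (Hastie & Tibshirani, 96) and steering kernels (Takeda, Farsiu & Milanfar, 07) rely on this observation.

Ellipsoids have finite VC-dimension, so this freedom might seem to cost only a larger confidence term. Uniform convergence, however, controls the risk *averaged over a vicinity*, while the estimate is used *at its center*. Two thin vicinities can cross at the test point, both fit the data perfectly, and give opposite answers. The question is whether an algorithm can resolve such conflicts at most test points.

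Consider the simplest local algorithm, which averages the outputs observed in a vicinity $V$. Up to a constant, its mean squared error at the center is at most

$$\omega(V)^2+\frac1{l\,|V|},\tag{1}$$

where $\omega(V)$ is the oscillation of the regression function on $V$, and $|V|$ is the probability of $V$. An oracle minimizes (1) over all ellipsoids centered at the test point. Let $\bar R_l$ be the mean of this minimum over the test points. For the indicator of a disc, $\bar R_l$ is of order $l^{-2/3}$, whereas circular vicinities give $l^{-1/2}$.

We prove that in the plane there is an estimate $\hat f$ such that, for every regression function $f$,

$$E\|\hat f-f\|^2\le C\,(\log l)^3\,\bar R_l.\tag{2}$$

No regularity of $f$ is assumed, and the best ellipses may vary arbitrarily from point to point. In dimension three, (2) fails by a power of $l$. As the dimension grows, the number of examples needed to match the oracle approaches $l^2$.

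Comparison with such oracles was made a goal of estimation theory in (Donoho & Johnstone, 94). Selection of a width is treated in (Lepski, Mammen & Spokoiny, 97) and (Goldenshluger & Nemirovski, 97), and selection of one width per coordinate in (Kerkyacharian, Lepski & Picard, 01). The rule of (Goldenshluger & Lepski, 08) allows rotations, but its bias term is integrated against the other kernels of the family, so it is not determined by the function inside the ideal vicinity. Wedgelets (Donoho, 99) achieve the benefit of elongated cells for classes of regular boundaries. Deviation bounds for data-dependent vicinities, and the role of regular shapes, are studied in (Bettinger, Portier & Saumard, 26). To our knowledge, neither (2) nor its failure in higher dimension was known.

Section 2 states the problem, and section 3 collects the statistical tools. Section 4 proves (2). Sections 5 and 6 give the upper and lower bounds in higher dimension. Section 7 draws the consequences for local structural risk minimization.

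## 2 Ideal and Attainable Local Risk.

The input $x$ is uniform on $I=(0,1)^d$. A density bounded above and below would only change the constants. The output $y$ lies in $[0,1]$, and $f:I\to[0,1]$ is a Borel function with $f(x)=E(y\mid x)$. We write $|S|$ for volume and $\|\cdot\|$ for the norm of $L^2(I)$. The letters $C,c$ denote positive constants which depend only on $d$. Throughout, $l\ge2$.

A *vicinity* of $x$ is an ellipsoid $V=x+AB$ contained in $I$, where $B$ is the open unit ball and $A$ is invertible. Let $\omega(V)=\sup_Vf-\inf_Vf$.

**Definition 1.** The ideal local risk and its mean are

$$R_l(x)=\min\Big\{1,\ \inf_V\Big(\omega(V)^2+\frac1{l|V|}\Big)\Big\},\qquad \bar R_l=\int_IR_l(x)\,dx,$$

where the infimum is over the vicinities of $x$.

The function $R_l$ is upper semicontinuous, and $R_l\ge1/l$. By John's ellipsoid theorem, allowing all convex sets symmetric about $x$ would change it by a constant factor at most.

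**Definition 2.** The exponent $\kappa_d$ is the infimum of the numbers $\kappa$ with the following property. There are a constant $b$ and estimates $\hat f$ based on $\lceil l^\kappa\rceil$ examples such that

$$E\|\hat f-f\|^2\le b\,(1+\log l)^b\,\bar R_l$$

for all $l$ and all distributions of the above form.

We treat one accuracy at a time. Let $J=\lfloor\frac12\log_2l\rfloor$, and put

$$\epsilon_j=2^{-j},\qquad \mu_j=\frac1{l\epsilon_j^2},\qquad 0\le j\le J.$$

A vicinity is *good at level $j$* if $\omega(V)\le\epsilon_j$ and $|V|>\mu_j$. Let $G_j$ be the set of centers of such vicinities. If $R_l(x)<\epsilon_j^2$, then $x\in G_j$.

## 3 Uniform Convergence and Selection.

We use two known results, both for a sample of size $n\ge2$.

The first is the Vapnik–Chervonenkis bound on relative deviations (see Boucheron, Bousquet & Lugosi, 05, Theorem 5.1). For a class of events of VC-dimension $h\ge1$, with probability at least $1-1/n$, the frequency $P_n$ of every event $S$ of the class satisfies

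$$|P_n(S)-P(S)|\le C\Big(\sqrt{\frac{P(S)\,h\log n}n}+\frac{h\log n}n\Big).$$

Let $\bar y(S)$ be the average of the outputs observed in $S\subset I$, or 0 if there are none. Apply the bound to the events $\{x\in V\cap V',\ y>s\}$, and integrate over $s\in[0,1]$. With probability at least $1-1/n$, for all intersections $S$ of two vicinities and all $\epsilon\in(0,1]$,

$$|S|\ge\frac{C_1\log n}{n\epsilon^2}\quad\Longrightarrow\quad\Big|\bar y(S)-\frac1{|S|}\int_Sf\Big|\le\epsilon,\tag{3}$$

where $C_1$ depends only on $d$.

The second concerns penalized least squares (Barron, 91). Consider a countable family of functions $g:I\to[0,1]$, with code lengths $L(g)$ such that $\sum e^{-L(g)}\le1$. For a suitable constant $C$, the minimizer $\hat f$ of the empirical squared loss plus $CL(g)/n$ satisfies

$$E\|\hat f-f\|^2\le C'\inf_g\Big(\|g-f\|^2+\frac{L(g)+1}n\Big).\tag{4}$$

The levels are combined by a variant of Lepski's rule. Given $\Lambda\ge1$ and functions $g_0,\dots,g_J$, put $h_{-1}=0$. Let $h_j(x)$ be the point nearest to $g_j(x)$ in the interval $[h_{j-1}(x)-3\Lambda\epsilon_j,\ h_{j-1}(x)+3\Lambda\epsilon_j]$. The *combination* of the $g_j$ is $h_J$, truncated to $[0,1]$.

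**Lemma 1.** If $|g_j-f|\le\Lambda\epsilon_j$ on $G_j$ for every $j$, then the combination $g$ satisfies $(g-f)^2\le64\Lambda^2R_l$ everywhere.

To prove this, fix $x$ and let $k\ge0$ be the first index with $4^{-k}\le R_l(x)$. Since $R_l\ge1/l$, we have $k\le J+1$. For $j<k$ the point $x$ is in $G_j$, and induction gives $h_j(x)=g_j(x)$. Hence $|h_{k-1}(x)-f(x)|\le2\Lambda2^{-k}$, which is also true when $k=0$. The remaining steps move the value by at most $6\Lambda2^{-k}$ in total.

## 4 Bound for the Risk in the Plane.

Let $d=2$. Fix a level, and write $\epsilon,\mu,G$ for $\epsilon_j,\mu_j,G_j$. We show that $f$ is described on $G$ by a short ordered list of polygons.

Let $\alpha(y)$ be the supremum of the areas of the vicinities of $y$ with oscillation at most $\epsilon$, or 0 if there are none. Define a *weight*

$$\lambda(y)=\frac1{\max\{\alpha(y),\mu\}},\qquad\lambda(S)=\int_{S\cap I}\lambda(y)\,dy.$$

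Every vicinity of $y$ has either $\omega(V)^2>\epsilon^2=1/(l\mu)$ or $|V|\le\alpha(y)$. Therefore $\lambda\le lR_l$, and

$$\lambda(I)\le l\,\bar R_l.\tag{5}$$

Each polygon will be charged to a set of weight at least $c_0=1/(4096\pi)$. The next lemma says that, in any half-plane, a good ellipse leads either to such a set or to a longer good ellipse. We write $B(x,r)$ for an open disc and

$$U(z,t)=\text{interior of }\{y\in I:\ |f(y)-z|\le t\}.$$

**Lemma 2.** Let $x$ be the center of a good ellipse with major semi-axis $a$, and let $e$ be a unit vector. There is a connected Borel set $T$ with

$$x\in T\subset U(f(x),2\epsilon)\cap B(x,a/16)\cap\{y:\ e\cdot(y-x)\ge0\},$$

such that either $\lambda(T)\ge c_0$, or $T$ contains the center of a good ellipse with major semi-axis at least $2a$.

The proof is given in Appendix 1. We now iterate this lemma. Put $t=(3+\log_2(\pi l))\,\epsilon$.

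**Lemma 3.** Let $x\in G$ and $r>0$. Suppose that the connected component of $x$ in $U(f(x),t)\cap B(x,r)$ has weight less than $c_0$. Then for every unit vector $e$ there is a path in $U(f(x),t)$ from $x$ to a point at distance more than $6r$ from $x$. This path consists of a part inside $B(x,r)$, followed by a segment which lies, except possibly for its first point, in $\{y:e\cdot(y-x)>0\}$.

To prove this, start at $x_0=x$, with a good ellipse of major semi-axis $a_0$. While $a_k<8r$, apply Lemma 2 at $x_k$. If the second alternative holds, let $x_{k+1}$ be the new center and $a_{k+1}\ge2a_k$ its major semi-axis.

All the $a_k$ lie between $(\pi l)^{-1/2}$ and 1, so there are at most $1+\frac12\log_2(\pi l)$ steps. Each step changes $f$ by at most $2\epsilon$. The numbers $a_k/16$ used in these steps sum to less than $r$. Thus all the sets $T$ lie in the stated component, and the first alternative never occurs.

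We therefore reach a center $x_k\in B(x,r)$ with $e\cdot(x_k-x)\ge0$ and $a_k\ge8r$. Its ellipse is contained in $U(f(x),t)$. Being open, it contains a segment of length $7r$ from $x_k$ in a direction $p$ with $e\cdot p>0$. This proves the lemma.

The next statement is the one which has no analogue in three dimensions.

**Lemma 4.** Let $\Omega,\Omega'$ be path-connected subsets of a closed square $D$. If the convex hulls of $\Omega\cap\partial D$ and $\Omega'\cap\partial D$ share a point interior to $D$, then $\Omega$ and $\Omega'$ intersect.

The proof is given in Appendix 2.

We can now construct the list. For a half-open dyadic square $Q\subset[0,1)^2$, let $D(Q)$ be the concentric closed square with three times its side. For each multiple $z$ of $t$ in $[0,1+t]$, consider the connected components $\Omega$ of $U(z,2t)\cap D(Q)$. They are relatively open, hence path-connected. Call $\Omega$ *heavy* if $\lambda(\Omega)\ge c_0$. Each heavy component contributes the polygon

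$$Q\cap\operatorname{int}\operatorname{conv}(\Omega\cap\partial D(Q)),\qquad\text{with label }z.\tag{6}$$

The interior of this hull is determined by at most eight points, two on each side of $D(Q)$. Order the polygons by increasing size of $Q$. Let $g_j(x)$ be the label of the first polygon containing $x$, or 0 if there is none.

Let us count the polygons. Since $\lambda\le l$, heavy components occur only when $Q$ has side at least $cl^{-1/2}$. There are $O(\log l)$ such sizes. For a fixed size, almost every point lies in at most nine squares $D(Q)$ and five sets $U(z,2t)$. By (5), the list has at most

$$C\,l\,\bar R_l\log l\tag{7}$$

entries.

Let us show that the list is accurate on $G$. Fix $x\in G$, and let $z$ be a multiple of $t$ nearest to $f(x)$. Then $U(f(x),t)\subset U(z,2t)$. For $Q\ni x$, let $\Omega_Q$ be the component of $x$ in $U(z,2t)\cap D(Q)$.

For the unit square, $\Omega_Q$ is heavy: otherwise Lemma 3 with $r=1$ would give a path leaving $I$. Let $Q^*$ be the smallest dyadic square containing $x$ for which $\Omega_Q$ is heavy.

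Take any dyadic $Q$ with $x\in Q\subset Q^*$, and let $2r$ be its side. Its child $Q'$ containing $x$ has $\lambda(\Omega_{Q'})<c_0$, and $B(x,r)\subset D(Q')$. Thus Lemma 3 applies. The disc $B(x,r)$ is interior to $D(Q)$, and $D(Q)\subset B(x,6r)$. Each path given by the lemma therefore first meets $\partial D(Q)$ at a point of $\Omega_Q$ in the open half-plane $e\cdot(y-x)>0$. Since $e$ is arbitrary,

$$x\in\operatorname{int}\operatorname{conv}(\Omega_Q\cap\partial D(Q))\qquad\text{whenever }x\in Q\subset Q^*.\tag{8}$$

In particular, $x$ belongs to the polygon of $\Omega_{Q^*}$. The first polygon containing $x$ therefore comes from some square $Q\subset Q^*$, with a component $\Omega'$ and a label $z'$. By (8) and Lemma 4, $\Omega'$ meets $\Omega_Q$, so $|z-z'|\le4t$. Consequently

$$|g_j-f|\le5t\quad\text{on }G_j.\tag{9}$$

Now combine the levels by Lemma 1, with $\Lambda=5(3+\log_2(\pi l))$. The result $g$ satisfies $\|g-f\|^2\le C\bar R_l\log^2l$. By (7), it uses $K\le Cl\bar R_l\log^2l$ polygons.

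Round the eight points defining each polygon to a grid of step $l^{-3}$. This changes each polygon on a set of area $O(l^{-3})$, and hence changes $g$ on a set of area $O(Kl^{-3})=O(1/l)$. Each rounded polygon, together with its square, label and level, has a description of length $O(\log l)$.

Apply (4) to the family of all combinations of such lists. This family does not depend on $f$, and the rounded $g$ has code length $O((K+1)\log l)$. Recalling that $\bar R_l\ge1/l$, we have proved the main result.

**Theorem 1.** In the plane there is an estimate $\hat f$, based on $l$ examples, such that for every regression function $f$,

$$E\|\hat f-f\|^2\le C\,(\log l)^3\,\bar R_l.$$

## 5 Bounds for the Risk in Any Dimension.

In this section we use only vicinities $x+AB$ with rational $A$, so that the estimates below are measurable. This does not change the sets $G_j$.

Consider concentric vicinities $V=x+AB$ and $V'=x+A'B$. Put $\Sigma=AA^T$ and $\Sigma'=A'A'^T$, and let $W=x+MB$ with $MM^T=\Sigma+\Sigma'$. Comparing support functions gives

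$$V\cup V'\subset W,\qquad W-x\subset V-V'.\tag{10}$$

The intersection $V\cap V'$ contains the ellipsoid $\{x+\xi:\ \xi^T(\Sigma^{-1}+\Sigma'^{-1})\xi<1\}$. Taking determinants gives

$$|V\cap V'|\ge\frac{|V|\,|V'|}{|W|}.\tag{11}$$

Take $n$ examples, with $n\ge C_1l\log n$, and suppose that (3) holds. Fix a level, and put $\nu=C_1\log n/(n\epsilon^2)$, so that $\nu\le\mu$. Call a vicinity $V$ *stable* if $|V|>\mu$ and

$$|\bar y(V\cap V')-\bar y(V)|\le3\epsilon$$

for every concentric vicinity $V'$ with $|V\cap V'|\ge\nu$. This property depends only on the sample.

Let $V$ be a good vicinity of $x$. By (3), it is stable and $|\bar y(V)-f(x)|\le2\epsilon$. Moreover, for any stable vicinity $V'$ of $x$,

$$|V\cap V'|\ge\nu\quad\Longrightarrow\quad|\bar y(V')-f(x)|\le5\epsilon.\tag{12}$$

Suppose first that $n=\lceil Cl^2\log l\rceil$, with $C$ large. Since $|W|$ is bounded, (11) gives $|V\cap V'|\ge c\mu^2\ge\nu$ for all these pairs. Let $g_j(x)$ be the infimum of $\bar y(V')$ over the stable vicinities of $x$, or 0 if there are none. Lemma 1 with $\Lambda=5$ yields the following statement.

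**Theorem 2.** There is an estimate based on $n=\lceil Cl^2\log l\rceil$ examples such that, with probability at least $1-1/n$,

$$(\hat f(x)-f(x))^2\le C\,R_l(x)\quad\text{for all }x\in I.$$

For the mean risk, fewer examples suffice. By (11), a small intersection forces a large $W$. In that case the two vicinities still intersect after a sizable perturbation, and many conflicts can be resolved together.

**Lemma 5.** For $0<w\le1$ there are at most $Cw^{-(d+1)}$ classes of vicinities, called *types*, with the following property. If $V,V'$ are concentric and $|W|>w$, then $V'$ belongs to a type all of whose members intersect $V$.

The types may overlap, and they do not depend on $f$. The proof is given in Appendix 3.

Put $w=l^{-1/(d+2)}$ and $n=\lceil Cwl^2\log^2l\rceil$, with $C$ large. A *table* assigns to each type one of three kinds of entry: "empty", "free", or a multiple of $\epsilon$ in $[0,1]$. It *accepts* a stable vicinity $V'$ if no type containing $V'$ is marked empty, and $\bar y(V')$ is within $7\epsilon$ of every numerical entry of a type containing $V'$. Define $g_j(x)$ as the infimum of $\bar y(V')$ over the accepted vicinities of $x$, or 0 if there are none.

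One table, which depends on $f$, is the following.

1. A type with no good member is marked empty.
2. If the values of $f$ at the centers of its good members differ by at most $4\epsilon$, a type receives one of these values, rounded to the nearest multiple of $\epsilon$.
3. Every other type is marked free.

This table accepts every good vicinity.

Let $V$ be a good vicinity of $x$, and let $V'$ be an accepted one. If $|W|\le w$, then $|V\cap V'|\ge\mu^2/w\ge\nu$, and (12) applies.

If $|W|>w$, consider the type given by Lemma 5. It has good members, because $V'$ is accepted. Each of them meets $V$, so the value at its center is within $2\epsilon$ of $f(x)$. The type therefore has a numerical entry within $3\epsilon$ of $f(x)$, and $|\bar y(V')-f(x)|\le10\epsilon$.

Thus $|g_j-f|\le10\epsilon_j$ on $G_j$. By Lemma 1, some choice of one table per level gives a combination with squared error at most $C\bar R_l$.

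The logarithm of the number of choices is at most $Cw^{-(d+1)}\log^2l$. Select among them by least squares on $n$ fresh examples. By (4), this adds at most $Cw^{-(d+1)}\log^2l/n\le C/l$ to the risk. The possible failure of (3) adds at most $1/n$.

**Theorem 3.** There is an estimate based on $O\big(l^{2-1/(d+2)}\log^2l\big)$ examples such that, for every $f$,

$$E\|\hat f-f\|^2\le C\,\bar R_l.$$

## 6 Lower Bounds in Pattern Recognition.

In this section $f$ is an indicator function and $y=f(x)$.

Consider first a given test point $x_0$, the center of the cube, with $d\ge2$. Let $S_1,S_2$ be the slabs of half-width $\delta=1/(4\sqrt n)$ through $x_0$, orthogonal to the first two coordinate axes. The indicator of $S_1$ equals 1 on $S_1$, and the indicator of $S_1\setminus S_2$ equals 0 on $S_2$. Both functions therefore have $R_l(x_0)\le C/(l\delta)$. They differ at $x_0$, but give identical samples with probability at least $3/4$.

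**Theorem 4.** Let $d\ge2$. For every estimate based on $n$ examples there is an indicator function $f$ with

$$R_l(x_0)\le C\sqrt n/l,\qquad E(\hat f(x_0)-f(x_0))^2\ge3/16.$$

The exponent 2 of Theorem 2 is therefore optimal.

For the mean risk we need many such crossings which do not interfere with one another. A saddle surface provides them, since it admits long vicinities on both sides. Saddles also account for the difficulty of convex partitions in three dimensions (Chazelle, 84). A different benefit of saddles, the cancellation of signed bias, appears in (Terrell & Scott, 92). The perturbation argument below is the standard one for boundary estimation (Korostelev & Tsybakov, 93).

Let $d\ge3$ and $m=\lfloor(d-1)/2\rfloor$. Use coordinates $u,v\in(0,1)^m$ and $z\in(0,1)$, with one further idle coordinate if $d$ is even. Write $\xi=(u,v)$.

Fix a nonzero smooth function $\varphi\ge0$, compactly supported in $(0,1)^{2m}$, whose Hessian has norm at most 1. Divide this cube into $k^{2m}$ cubes with lower corners $\xi_i$. For $\sigma\in\{0,1\}^{k^{2m}}$, put

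$$g(\xi)=\frac12+a\Big(|u|^2-|v|^2+k^{-2}\sum_i\sigma_i\,\varphi(k(\xi-\xi_i))\Big),\qquad f_\sigma=1\{z<g(\xi)\}.$$

Choose $a\le1/m$, depending only on $d$, so small that $|g-\frac12|\le\frac1{32}$ and $\|\nabla g\|_1\le\frac1{16}$. Taylor's formula gives

$$-\tfrac{3a}2|\Delta v|^2\ \le\ g(\xi+\Delta\xi)-g(\xi)-\nabla g(\xi)\cdot\Delta\xi\ \le\ \tfrac{3a}2|\Delta u|^2.\tag{13}$$

We first bound the ideal risk. For each coordinate other than $z$, put $\delta_i=\min\{x_i,1-x_i\}$. Let $z=g(\xi)-s$ with $0<s\le1/8$. Consider the parallelepiped centered at $x$ defined by

- $|\Delta x_i|<\delta_i\sqrt s$ for the coordinates of $v$,
- $|\Delta x_i|<\delta_i$ for the coordinates of $u$ and the idle coordinate,
- $|\Delta z-\nabla g(\xi)\cdot\Delta\xi|<s/2$.

It lies in $I$, and by (13) it lies below the surface. It contains a vicinity of $x$ of volume at least $c\,s^{1+m/2}\prod\delta_i$. Exchanging $u$ and $v$ gives the same volume when $z=g(\xi)+s$.

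Put $\gamma=2/(m+2)<1$. For $b>0$ we have $\int_0^\infty\min\{1,(bs^{1/\gamma})^{-1}\}\,ds=Cb^{-\gamma}$. Since $\prod\delta_i^{-\gamma}$ is integrable, these points contribute at most $Cl^{-\gamma}$ to $\bar R_l$.

If $|z-g(\xi)|>1/8$, then $f_\sigma$ is constant on the box with half-sides $\delta_i$ and $\min\{z,1-z\}/8$. The inequality $\min\{1,b\}\le b^\gamma$ shows that these points also contribute at most $Cl^{-\gamma}$. Hence $\bar R_l\le Cl^{-\gamma}$, uniformly in $k$ and $\sigma$.

Now consider an estimate based on $n$ examples. Changing $\sigma_i$ changes $f_\sigma$ on a set $E_i$ of volume $ck^{-2m-2}$. These sets are disjoint and do not depend on $\sigma$. Choose $k$ of order $n^{1/(2m+2)}$ so that $|E_i|\le1/(2n)$, and draw $\sigma$ uniformly.

With probability at least $1/2$, no example falls in $E_i$. The data then carry no information on $\sigma_i$, and the expected squared error on $E_i$ is at least $|E_i|/4$. Summing over $i$ gives a risk of at least $ck^{-2}$.

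**Theorem 5.** Let $d\ge3$ and $m=\lfloor(d-1)/2\rfloor$. For every estimate based on $n$ examples there is an indicator function $f$ such that

$$\bar R_l\le C\,l^{-2/(m+2)}\ \text{ for all }l,\qquad E\|\hat f-f\|^2\ge c\,n^{-1/(m+1)}.$$

For an estimate with values 0 and 1, the last quantity is the probability of misclassification. In dimension three, the oracle guarantees $l^{-2/3}$ on these problems, while no algorithm guarantees better than $l^{-1/2}$.

## 7 Local Structural Risk Minimization with a Free Shape.

Constant functions have $\bar R_l\le C(\log l)^d/l$, and estimating a constant from $n$ noisy examples costs $c/n$. Thus $\kappa_d\ge1$. Theorem 5 gives $\kappa_d\ge2(m+1)/(m+2)$. Together with Theorems 1 and 3, this yields the following conclusion.

**Theorem 6.** We have $\kappa_2=1$. For every $d\ge3$,

$$\max\Big\{\frac43,\ 2-\frac4{d+2}\Big\}\ \le\ \kappa_d\ \le\ 2-\frac1{d+2}.$$

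The VC-dimension of the vicinities therefore does not determine the cost of selecting one. Ellipses and three-dimensional ellipsoids both have finite VC-dimension, yet the cost is logarithmic for the former and polynomial for the latter.

The results also separate the two statements of the learning problem. In the plane, matching the oracle at a given point requires a quadratic number of examples (Theorem 4). Matching it on average requires only logarithmic overhead (Theorem 1), because one description resolves the conflicts at many test points at once.

Three questions remain open. We have not determined $\kappa_d$ exactly for $d\ge3$. Our oracle fits constants, and we do not know whether Theorem 1 extends to local polynomials. Finally, the estimates of Theorems 1 and 3 use exhaustive search, and we make no claim of computational efficiency.

## Appendix 1: Proof of Lemma 2.

Let $V$ be the good ellipse, with semi-axes $a\ge b$. Choose unit vectors $p,q$ along its major and minor axes, with $e\cdot p\ge0$ and $e\cdot q\ge0$. Put $s=a/32$ and $U=U(f(x),2\epsilon)$. Note that $V\subset U$.

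For $0\le\tau<s$, let $w(\tau)$ be the largest number in $(0,s]$ such that $x+\tau p+hq\in U$ for all $0\le h<w(\tau)$. Since $V\subset U$,

$$w(\tau)\ge\min\{s,b/2\}\ge b/32.$$

Define

$$T=\{x+\tau p+hq:\ 0\le\tau<s,\ 0\le h<w(\tau)\}.$$

The function $w$ is lower semicontinuous, so $T$ is Borel. It is connected and satisfies the required inclusions.

Suppose that the second alternative fails. Take $y=x+\tau p+hq\in T$, and write $w=w(\tau)$. Let $V'$ be any good ellipse centered at $y$, with semi-axes $a'\ge b'$. Then $a'<2a$. We claim that $b'\le64w$.

If $w=s$, this follows from $b'<2a$. If $w<s$, the point $y_1=x+\tau p+wq$ is not in $U$. Suppose that $b'>w$. Then $V'$ contains both $y_1$ and the point $x+\tau p$ of $V$. Hence $|f-f(x)|\le2\epsilon$ on the open set $V'$, which gives $y_1\in U$, a contradiction. So $b'\le w$ in this case.

Every good ellipse centered at $y$ therefore has area at most $128\pi aw$. Also $\mu<\pi ab\le32\pi aw$. It follows that $\lambda(y)\ge1/(128\pi aw)$, and

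$$\lambda(T)\ge\int_0^s\frac{w(\tau)}{128\pi a\,w(\tau)}\,d\tau=\frac1{4096\pi}=c_0.$$

## Appendix 2: Proof of Lemma 4.

Suppose that $\Omega$ and $\Omega'$ are disjoint. Let $x$ be the common point of the hulls. Choose finite sets $F\subset\Omega\cap\partial D$ and $F'\subset\Omega'\cap\partial D$ whose hulls contain $x$.

No two points of $F$ alternate around $\partial D$ with two points of $F'$. Otherwise the paths joining them in $\Omega$ and in $\Omega'$ would meet, by the Jordan curve theorem. Hence there are points $y_1,y_2\in\partial D$ such that $F$ lies in one open arc between them and $F'$ in the other.

The hulls of $F$ and $F'$ lie in opposite closed half-planes bounded by the line $y_1y_2$, so $x$ is on this line. Since $x$ is interior to $D$, the line meets $\partial D$ only at $y_1$ and $y_2$. Then $F$ lies strictly on one side of it, and its hull cannot contain $x$. This is a contradiction.

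## Appendix 3: Proof of Lemma 5.

Consider all pairs $(x,M)$ which arise from concentric vicinities with $|W|>w$. They lie in a bounded subset of $\mathbb R^{d+d^2}$ and satisfy $|\det M|\ge cw$. Associate with each pair the set

$$N(x,M)=\big\{(x+M\xi,\ M(\mathrm{Id}+E)):\ |\xi|<\tfrac1{10},\ \|E\|_{\rm op}<\tfrac1{10}\big\}.$$

Its volume is $c|\det M|^{d+1}$. A maximal family of pairs $(x_0,M_0)$ with disjoint sets $N$ therefore has at most $Cw^{-(d+1)}$ members. Each member defines coordinates $M_0^{-1}(y-x_0)$.

By maximality, every $N(x,M)$ meets some $N(x_0,M_0)$. This implies

$$\|M_0^{-1}M-\mathrm{Id}\|_{\rm op}\le\tfrac29,\qquad|M_0^{-1}(x-x_0)|\le\tfrac14.\tag{14}$$

In each coordinate system, take the vicinities contained in the ball of radius 2, and partition them into Borel classes of Hausdorff diameter at most $1/2$. By compactness, a number of classes depending only on $d$ suffices. These classes, over all coordinate systems, are the types.

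Now let $V,V'$ be concentric with $|W|>w$, and use coordinates satisfying (14). By (10), $V'$ lies in the ball of radius 2, so it belongs to a type of this system. Again by (10) and (14), the support function of $V-V'$ is at least $7/9$ in every unit direction.

For any $V''$ of the same type, the support function of $V-V''$ is at least $7/9-1/2>0$. The open convex set $V-V''$ therefore contains the origin, which means that $V''$ intersects $V$.
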